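# Exponential quantum advantage for two-party private classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** One institution holds labeled training data, another holds a population to be classified, and neither may expose the people who contributed its records. We show that quantum communication exponentially reduces the number of contributors needed for this task. For the least-squares support vector machine with a quadratic kernel on $N$ features, a two-message quantum protocol achieves pure differential privacy with $O(\log N)$ records per party, even against an unbounded cheating partner. Every classical protocol needs $\tilde\Omega(N^{1/12})$ records. This holds for any number of rounds and any amount of communication, even with honest parties and approximate privacy. The inputs and the output are classical, and the separation requires no quantum RAM and no computational assumption.

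---

The quantum support vector machine (SVM) of Rebentrost, Mohseni, and Lloyd [1] promised both speed and privacy. Its speed is now well understood. Given comparable access to low-rank data, classical sampling algorithms are only polynomially slower [2], and the gap is quartic [3], although exponential savings survive in memory and communication [4]. The privacy promise was informal: someone who receives only a density matrix built from the data should learn little about its entries. Differential privacy [5] makes such claims precise and extends to quantum states [6]. Amplitude encoding provides a weak form of it [7], and constant-factor quantum advantages are known in the local model [8].

Classification involves two parties, the owner of the training data and the owner of the test data. When both require privacy, classical protocols can be far less accurate than a trusted third party [9], unless they rely on computational assumptions [10]. Quantum mechanics offers no general remedy, since it does not allow secure two-party computation [11]. The closest earlier work is that of Alabi and Khabiboulline [12], who obtain a quantum advantage for the two-party Hamming distance in a model of honest players. To our knowledge, no exponential advantage in the number of records was known.

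In this paper, we prove such an advantage for the polynomial-kernel machine of [1], with security against arbitrary cheating. The quantum protocol sends a covariance matrix as a density matrix and measures it with the trained classifier. The classical lower bound does not follow from the known separations in communication complexity [13], because an approximately private party may publish anything on which its records agree, however long it is [14]. Lower bounds for one-way data release do not suffice either, since an interacting party could simply ask its question. We construct data whose quantum encoding is stable although no large piece of classical information about them is. We then show that no classical conversation can detect their correlation with the classifier.

*Two-party support vector machine.—* Bob holds $M$ records. Each is one person's batch of labeled vectors $(x,y)$, with $x\in\mathbb R^N$ and $y=\pm1$, scaled so that $\sum xx^T\le\mathbb 1$ within the batch. For the kernel $(x\cdot x')^2$, the normal vector of the hyperplane is a symmetric matrix $W$. The least-squares SVM [15] without offset minimizes
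$$\tfrac12\|W\|_F^2+\frac{\gamma}{2M}\sum(x^TWx-y)^2,$$
where the sum runs over all batches. The rescaled solution $F=W/\gamma$ satisfies
$$F=Q-\gamma\,\mathcal C(F),\qquad Q=\frac1M\sum y\,xx^T,\qquad \mathcal C(F)=\frac1M\sum(x^TFx)\,xx^T. \tag{1}$$
In spectral norm, each batch contributes at most $1/M$ to $Q$ and at most $\|F\|/M$ to $\mathcal C(F)$. We fix $\gamma=1/100$. If $F'$ is the solution after one record is replaced, Eq. (1) and its difference for the two data sets give
$$\|F\|\le\frac{100}{99},\qquad \|F-Q\|\le\frac1{99},\qquad \|F-F'\|\le\frac{2}{(1-\gamma)^2M}. \tag{2}$$

Alice also holds $M$ records. Each is a matrix $X_j\in\mathbb R^{N\times s}$ containing one person's $s$ unlabeled vectors. For a population with covariance $\Sigma$, put $\hat\Sigma=\Sigma/\mathrm{tr}\,\Sigma$. Its *score* is $\mathrm{tr}(F\hat\Sigma)=\mathbb E[x^TFx]/\mathbb E|x|^2$. As in [1], we consider approximately low-rank data:
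$$\mathrm{tr}\big[\hat\Sigma(\hat\Sigma+\mathbb 1/N)^{-1}\big]\le r. \tag{3}$$
A protocol ends by announcing a label. It *classifies* if the label equals the sign of the score with probability at least $2/3$ whenever

- Alice's vectors are independent samples from $\mathcal N(0,\Sigma)$, with $\Sigma$ satisfying Eq. (3), and
- the score has absolute value at least $1/15$.

Privacy is required for all inputs and protects a person's entire batch [16]. Two inputs are neighbors if they differ in one record. A quantum protocol is *$\epsilon$-private* if, for neighboring inputs of either party and every strategy of the other party, the latter's final states satisfy $\omega\le e^\epsilon\omega'$.

We ask less of classical protocols. Both parties are honest, and the transcript $z$ is a finite string of any length that includes the public coins. The protocol is *$(\epsilon,\delta)$-private* if $\Pr[z\in\mathcal Z]\le e^\epsilon\Pr'[z\in\mathcal Z]+\delta$ for all neighboring inputs and all sets $\mathcal Z$.

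Throughout, $N$ is even and sufficiently large, and $c,C$ denote positive absolute constants.

**Theorem.** *Let $r=N^{1/6}\log_2N$ and $s=\lceil C_0r\rceil$, where $C_0$ is a sufficiently large absolute constant.*

*(a) For $1/N\le\epsilon\le1$ and $M\ge C\epsilon^{-1}\log N$, there is an $\epsilon$-private quantum protocol that classifies. Alice sends $O(\log N)$ qubits and Bob returns $O(1)$ bits.*

*(b) Every classical $(1,\frac1{400M})$-private protocol that classifies has $M\ge cN^{1/12}/\log^4N$.*

The allowance on $\delta$ in (b) is optimal up to a constant, since $\delta=1/M$ permits publishing a random record. The difficulty comes from protecting both sides. A trusted third party needs only $O(1/\epsilon)$ records, because it can add Laplace noise to the empirical score. The same is true if either party gives up its privacy.

*Private covariance state.—* Tracing out the sample register of the amplitude encoding of $X_j$ leaves the density matrix $X_jX_j^T/\|X_j\|_F^2$, as in [1]. Alice uses its regularized form
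$$\sigma_j=\frac12\left(\frac{X_jX_j^T}{\|X_j\|_F^2}+\frac{\mathbb 1}{N}\right),$$
with $\sigma_j=\mathbb 1/N$ if $X_j=0$. The plain average of these states is not private, because one outlier can dominate it in some direction. We remove outliers by adapting the weights of FriendlyCore [17] to the operator order.

Call records $j$ and $j'$ *compatible* if $\sigma_j\le2\sigma_{j'}$ and $\sigma_{j'}\le2\sigma_j$. Let $c_j$ count the records compatible with $j$, including $j$ itself. For $0<\beta\le1$ and $M\ge3$, define
$$w_j=\max(0,\,3c_j/M-2),\qquad w=\sum_jw_j,\qquad S=\sum_jw_j\sigma_j,$$
$$T=e^{\beta w}S+\lambda\mathbb 1,\qquad \lambda=8e^8/\beta^2,\qquad \rho=T/\mathrm{tr}\,T .$$
The state $\rho$ is a mixture of the $\sigma_j$ and $\mathbb 1/N$, with weights computable in polynomial time. We claim that for neighboring inputs
$$\rho\le e^{16\beta}\rho'. \tag{4}$$

Every unchanged record has $|w_j-w_j'|\le3/M$, so $w\le w'+4$. Consider a record of positive weight in the first input and one of positive weight in the second. Each is compatible with more than $2M/3-1$ of the $M-1$ common records. They therefore share a compatible record, and their states are within a factor of $4$. Averaging over the second input gives $\sigma_j\le4S'/w'$ whenever $w_j>0$ and $w'>0$. The unchanged weights increase by at most $3$ in total and the replaced record has weight at most $1$, so
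$$S\le(1+16/w')\,S'.$$
If $w'\ge4/\beta$, this gives $e^{\beta w}S\le e^{8\beta}e^{\beta w'}S'$. If $w'<4/\beta$, then $w\le8/\beta$ and $e^{\beta w}S\le\beta\lambda\mathbb 1$. In both cases $T\le e^{8\beta}T'$. Exchanging the two inputs bounds the ratio of the traces, which proves Eq. (4).

*Classification.—* Alice sends $\rho^{\otimes k}$, where $k$ is a large constant and $\beta=\epsilon/(16k)$. This is her only message, so Eq. (4) protects her against any Bob.

Bob measures each register with
$$E_\pm=\frac12\left(\mathbb 1\pm\frac{F^\circ}4\right),\qquad F^\circ=F-\frac{\mathrm{tr}F}{2N}\,\mathbb 1,$$
and returns the $k$ signs. The label is the sign of their sum. By Eq. (2), $\|F^\circ\|\le2$, and replacing a record changes $F^\circ$ by at most $4/M$. Hence $E_\pm\ge\mathbb 1/4$ and $E_\pm\le(1+2/M)E_\pm'$. Each joint measurement operator thus changes by a factor of at most $e^{2k/M}$ in the operator order. The same bound holds for the unnormalized state that a cheating Alice retains with each outcome, whatever entangled registers she submitted. This protects Bob when $M\ge2k/\epsilon$.

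For accuracy, Alice may discard all but $\lceil C\epsilon^{-1}\log N\rceil$ records. Normalize $\mathrm{tr}\,\Sigma=1$ and put $\sigma=(\Sigma+\mathbb 1/N)/2$. We use the following bound [18]. If $\|B\|\le1$ and $\mathrm{tr}B\le r$, then for $u\ge1$ the empirical covariance of $s$ samples from $\mathcal N(0,B)$ is within $C(\sqrt{(r+u)/s}+(r+u)/s)$ of $B$ in spectral norm, with probability at least $1-e^{-u}$.

Apply this to the vectors $(2\sigma)^{-1/2}x$, using Eq. (3) and $u=r$. For $\xi=10^{-3}$ and $C_0$ large, with probability at least $0.9$ all retained records satisfy
$$-2\xi\sigma\le X_jX_j^T/s-\Sigma\le2\xi\sigma .$$
Taking traces and normalizing gives $(1-4\xi)\sigma\le\sigma_j\le(1+4\xi)\sigma$. All records are then compatible, so $w$ equals their number. The term $\lambda\mathbb 1$ has relative weight at most $\lambda Ne^{-\beta w}\le\xi$ in $\rho$, and therefore $\|\rho-\sigma\|_1\le6\xi$.

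Since $\mathrm{tr}(F^\circ\sigma)=\mathrm{tr}(F\Sigma)/2$, eight times the mean of the signs estimates the score with bias at most $24\xi<1/30$ and variance at most $64/k$. Chebyshev's inequality completes the proof of (a).

*Hard instances.—* Set $n=N/2$ and $d=\lfloor n^{1/6}\rfloor$, and let $L$ be the smallest even integer with $2^L\ge N$. Alice's population is specified by a matrix $G=(G_1,\dots,G_L)$ with *levels* $G_\ell\in\mathbb R^{N\times d}$:
$$\Sigma_G=\frac1{Nd}\sum_{\ell=1}^L2^{-\ell}G_\ell G_\ell^T+\frac{\mathbb 1}{N^2}. \tag{5}$$
When $G$ has independent standard Gaussian entries, $\mathrm{tr}\,\Sigma_G\to1$ in probability. At most $Ld$ eigenvalues exceed $N^{-2}$, so the left side of Eq. (3) is at most $Ld+2\le r$ with probability $1-o(1)$.

Bob's data are specified by $H\in\mathbb R^{n\times n}$. For each record, draw $Y_j=H+H_j$ with an independent standard Gaussian matrix $H_j$, and form
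$$Q_j=\frac1{3\sqrt n}\begin{pmatrix}0&Y_j^T\\Y_j&0\end{pmatrix}.$$
If $\|Q_j\|\le1$, the record consists of the eigenvectors of $Q_j$, scaled by the square roots of the absolute eigenvalues and labeled by their signs. Otherwise it is empty. For standard Gaussian $H$ and $M\le N$, no record is empty with probability $1-o(1)$, and then $Q=\frac1M\sum_jQ_j$.

We compare three laws of $(G,H)$, all with standard Gaussian marginals. Under $\mu_0$, $G$ and $H$ are independent. To define $\mu_\pm$, split $G_1$ into its upper and lower halves $U,V\in\mathbb R^{n\times d}$ and set
$$V=\pm\tfrac12H\Theta+\tfrac{\sqrt3}2\,\Xi,\qquad \Theta=U(U^TU)^{-1/2}. \tag{6}$$
Here $U,H,\Xi,G_2,\dots,G_L$ are independent standard Gaussian matrices.

Under $\mu_\pm$, we have $\mathrm{tr}(V^THU)=(\pm\frac12+o(1))n^{3/2}d$ in probability, which contributes $\pm\frac1{12}+o(1)$ to $\mathrm{tr}(Q\Sigma_G)$. The other terms, from the $H_j$ and from the remaining levels, have mean zero and variance $O(1/n)$. Since $\frac1{12}-\frac1{99}>\frac1{15}$, Eq. (2) shows that the promise holds with label $\pm$, with probability $1-o(1)$.

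The levels in Eq. (5) are what prevents Alice from publishing her population. Rotating two adjacent levels into each other changes $\Sigma_G$ by at most a factor of two. Yet a sequence of such rotations carries every level down to the noise floor. We use two random *moves*, each of which preserves the Gaussian law of $G$:

1. Multiply the pairs $(G_1,G_2),(G_3,G_4),\dots,(G_{L-1},G_L)$ on the right by independent Haar elements of $SO(2d)$.
2. Do the same to $(G_2,G_3),\dots,(G_{L-2},G_{L-1})$, and redraw $G_L$.

An infinitesimal move has the form $\dot G=G\Omega+\Delta$. The matrix $\Omega$ is antisymmetric and block diagonal on the rotated pairs, and $\Delta$ is supported on level $L$ and vanishes for move 1. Let $|\nabla_ig|$ be the largest derivative of a function $g$ along move $i$ subject to $d\|\Omega\|_F^2+\|\Delta\|_F^2\le1$.

*Classical lower bound.—* The proof rests on three lemmas, established in Appendices A–C. Densities and unmarked expectations refer to the standard Gaussian measure. The first lemma says that after a private conversation, the two parameters have independent posteriors with small gradients, apart from a small loss of probability.

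**Lemma 1.** *For a protocol as in (b), there are weights $\pi_z\ge0$ and bounded, positive, smooth probability densities $f_z(G)$ and $h_z(H)$ such that, for all $G$ and $H$,*
$$\pi_zf_z(G)h_z(H)\le\Pr[z\mid G,H],\qquad \sum_z\pi_zf_z(G)h_z(H)\ge0.98. \tag{7}$$
*Moreover, for $i=1,2$,*
$$\sum_z\pi_z\,\mathbb E|\nabla_i\sqrt{f_z}|^2\le16M^2s/d,\qquad \sum_z\pi_z\,\mathbb E|\nabla\sqrt{h_z}|^2\le4M^2. \tag{8}$$

The moves span only a small fraction of the directions in which $G$ can vary. The second lemma shows that they nevertheless control the size of the posterior.

**Lemma 2.** *Let $I=c_0d/L^4$ for a sufficiently small constant $c_0$. Every bounded, positive, smooth probability density $f(G)$ satisfies*
$$\mathbb E[f\,1_{f>e^I}]\le\mathbb E[f\,1_{\|G\|_F>N}]+\frac CI\Big(1+L^3\sum_{i=1,2}\mathbb E|\nabla_i\sqrt f|^2\Big).$$

The third lemma shows that bounded posteriors do not see the correlation in Eq. (6).

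**Lemma 3.** *Let $1\le I\le d/4$. If $f(G)$ and $h(H)$ take values in $[0,e^I]$ and have means at most $1$, then*
$$\big|\mathbb E_{\mu_\pm}[fh]-\mathbb Ef\;\mathbb Eh\big|\le C\,(I/d+e^{-I}).$$

To prove (b), suppose that $M^2\le c_1d/L^8$ for a small constant $c_1$, and take $I$ as in Lemma 2. Let $\tilde f_z$ and $\tilde h_z$ be obtained from $f_z$ and $h_z$ by replacing all values above $e^I$ with zero.

By Eq. (7), $\sum_z\pi_z\le1$ and $\sum_z\pi_zf_z(G)\le1$. Also $\Pr[\|G\|_F>N]\le Ld/N$. Lemma 2, Eq. (8), and $s=O(Ld)$ therefore give
$$\sum_z\pi_z(1-\mathbb E\tilde f_z)\le o(1)+CM^2L^8/d .$$
For Bob, the Gaussian logarithmic Sobolev inequality $\mathbb E[h\ln h]\le2\,\mathbb E|\nabla\sqrt h|^2$ [19] and the bound $h\ln h\ge-1$ give
$$\sum_z\pi_z(1-\mathbb E\tilde h_z)\le(8M^2+1)/I .$$
For small $c_1$, these two losses total at most $0.05$.

Under $\mu_0$, one of the labels is announced with probability at least $1/2$. Suppose it is $-$, the other case being symmetric, and let $\mathcal Z$ be the set of transcripts announcing it. Equation (7) gives $\sum_{z\in\mathcal Z}\pi_z\ge0.48$. Applying Eq. (7) under $\mu_+$, and then Lemma 3, we obtain
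$$\Pr_{\mu_+}[z\in\mathcal Z]\ \ge\ \sum_{z\in\mathcal Z}\pi_z\,\mathbb E_{\mu_+}[\tilde f_z\tilde h_z]\ \ge\ \sum_{z\in\mathcal Z}\pi_z\,\mathbb E\tilde f_z\,\mathbb E\tilde h_z-o(1)\ \ge\ 0.43-o(1).$$
But under $\mu_+$, a protocol that classifies announces $-$ with probability at most $1/3+o(1)$. Hence $M^2>c_1d/L^8$, which proves (b).

*Conclusion.—* Two parties who exchange a density matrix can evaluate a support vector machine privately with exponentially fewer contributors than any classical conversation requires. Up to a logarithmic factor, they do as well as a trusted third party. Classical parties could match this with secure computation under cryptographic assumptions [10], whereas the quantum guarantee is information-theoretic. Since the lower bound allows unlimited computation and full access to one's own data, no dequantization can remove the advantage.

The saving is in the number of contributors, each of whom supplies a polynomially large batch. We do not claim a speed-up in running time. We also do not know the best classical exponent, or whether a similar separation holds when every person contributes a single vector.

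## Appendix A: Posteriors of a private conversation

We prove Lemma 1. Subsampling to a quadratically larger data set is familiar from the passage from privacy to replicability [20], and differentiating in the parameter is familiar from score attacks [21]. Here we work with square roots of probabilities, which preserves the product structure of a conversation.

Give each party $m=400M^2$ independent records, and let each run the protocol on a uniformly random ordered selection of $M$ of them. This does not change $\Pr[z\mid G,H]$. Given the two enlarged data sets, the probability of a transcript factors as $q_z=a_zb_z$, where $a_z\in[0,1]$ depends only on Alice's data and $b_z\in[0,1]$ only on Bob's.

Fix both data sets and an index $j$ of Alice's, and put $p=M/m$. Let $q^0$ be the law of $z$ given that $j$ is not selected, and $q^1$ its law given that $j$ is selected. Replacing $j$ by a random unselected index couples these two runs on neighboring inputs. Privacy thus gives $q^1_z\le e\,q^0_z+\eta_z$, with $\eta_z\ge0$ and $\sum_z\eta_z\le\delta=1/(400M)$. Since $q=(1-p)q^0+pq^1$,
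$$\big|\sqrt{q_z}-\sqrt{q^0_z}\big|\le p\sqrt{q_z^0}+\sqrt{p\,\eta_z},\qquad \sum_z\big(\sqrt{q_z}-\sqrt{q_z^0}\big)^2\le2p^2+2p\delta .$$

The Efron–Stein inequality [19] bounds the variance of a function $g$ of independent variables by $\sum_j\mathbb E(g-g_j)^2$, for any functions $g_j$ that do not depend on variable $j$. The law $q^0$ does not depend on record $j$. Taking variances over Alice's data therefore gives
$$\sum_zb_z\,\mathrm{Var}\sqrt{a_z}\le m(2p^2+2p\delta)=0.01 .$$

Define $A_z=\mathbb E[a_z\mid G]$ and $\phi_z=\mathbb E[\sqrt{a_z}\mid G]$. Define $B_z$ and $\psi_z$ in the same way from $b_z$ and $H$. By the last bound and its counterpart for Bob, for all $G$ and $H$,
$$\sum_zB_z(A_z-\phi_z^2)\le0.01,\qquad \sum_zA_z(B_z-\psi_z^2)\le0.01. \tag{9}$$
Set
$$\pi_z=\mathbb E\phi_z^2\;\mathbb E\psi_z^2,\qquad f_z=\phi_z^2/\mathbb E\phi_z^2,\qquad h_z=\psi_z^2/\mathbb E\psi_z^2,$$
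omitting transcripts with $\pi_z=0$. These densities are bounded. They are positive and smooth because the data are functions of nondegenerate Gaussians. As $\Pr[z\mid G,H]=A_zB_z$, Eq. (7) follows from Eq. (9).

The derivative of $\phi_z$ in any direction is the covariance of $\sqrt{a_z}$ with the derivative of the log-likelihood. By Cauchy–Schwarz, its square is at most $m\mathcal F\,(A_z-\phi_z^2)$, where $\mathcal F$ is the Fisher information of one record in that direction. The same holds for $\psi_z$. For Bob's variables $Y_j$, $\mathcal F=1$ in every unit direction.

For Alice, write $\Sigma_G=ZZ^T+\mathbb 1/N^2$ with $Z=GD$, where $D$ is diagonal with entry $(2^\ell Nd)^{-1/2}$ on level $\ell$. Since $\|\Sigma_G^{-1/2}Z\|\le1$,
$$\mathcal F=\frac s2\big\|\Sigma_G^{-1/2}\dot\Sigma_G\Sigma_G^{-1/2}\big\|_F^2\le2s\,\big\|\Sigma_G^{-1/2}\dot Z\big\|_F^2 .$$
Along a move, $\dot Z=ZD^{-1}\Omega D+\Delta D$, and the two terms occupy different columns. Because $\Omega$ couples only adjacent levels, $\|D^{-1}\Omega D\|_F^2\le2\|\Omega\|_F^2$. Because $2^L\ge N$, $\|\Sigma_G^{-1/2}\Delta D\|_F^2\le\|\Delta\|_F^2/d$. Thus $\mathcal F\le4s/d$ for every normalized move.

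Multiply the gradient bound for $\phi_z$ by $\psi_z^2\le B_z$, sum over $z$, and use Eq. (9). Averaging over independent $G$ and $H$ gives the first bound in Eq. (8). The second follows in the same way.

## Appendix B: Mixing of the levels

We prove Lemma 2 by comparing two Markov chains. Both start from the law $\nu$ with density $f$ and perform $t=\lceil48L^2\ln N\rceil$ rounds, each consisting of move 1 followed by move 2. Write $G\cdot\omega$ for the result of a move with randomness $\omega$.

The *free* chain draws $\omega$ from its usual law. The *tilted* chain reweights that law by $f(G\cdot\omega)/\bar f(G)$, where $\bar f(G)=\mathbb E_\omega f(G\cdot\omega)$. Each move is reversible for the Gaussian measure and leaves its own $\bar f$ unchanged. Hence the tilted chain has law $\nu$ at every step.

**Relative entropy of the paths.** One tilted step costs relative entropy
$$\mathbb E[f\ln(f/\bar f)]=\mathbb E_G\,\mathrm{Ent}_\omega f(G\cdot\omega),$$
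where $\mathrm{Ent}\,g=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$. Haar measure on $SO(2d)$, with the Hilbert–Schmidt metric, satisfies $\mathrm{Ent}(g^2)\le\frac8{2d-2}\mathbb E|\nabla g|^2$ [22]. The Gaussian measure satisfies the same inequality with constant $2$, and such inequalities tensorize. Move $i$ therefore costs at most $8\,\mathbb E|\nabla_i\sqrt f|^2$. The relative entropy of the whole tilted path with respect to the free path is at most
$$\mathcal D=8t\sum_i\mathbb E|\nabla_i\sqrt f|^2. \tag{10}$$

**The free chain forgets its start.** Given the rotations, the final state is $G^{\rm fin}=GR+\Gamma$. Here $R$ is the product of the rotations and of the projections that erase level $L$. The rows of $\Gamma$ are independent centered Gaussians with covariance $\mathbb 1-R^TR$, since the moves preserve the standard Gaussian law. We claim that $\|R\|\le N^{-2}$ except with probability $e^{-I}$.

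Follow one basis row vector through the product defining $R$. Let $v\in\mathbb R^L$ list its squared norms on the $L$ levels. A Haar rotation divides the total of a pair according to a $\mathrm{Beta}(d/2,d/2)$ variable. This variable is within $\tau=1/(40L^2)$ of $1/2$ except with probability $2e^{-c\tau^2d}$. For small $c_0$, a union bound makes this true for all $Ld$ basis rows and all rotations, except with probability $e^{-I}$.

On this event, move $i$ maps $v$ to $P_iv$ plus an error of norm at most $2\tau|v|$. Here $P_i$ is the orthogonal projection that averages over the rotated pairs and, for $i=2$, sets $v_L=0$. For $v$ in the range of $P_1$, with $v_{L+1}=0$,
$$|v-P_2v|^2\ge\frac12\sum_{\ell=1}^L(v_\ell-v_{\ell+1})^2\ge\frac{|v|^2}{2L^2}.$$
So $\|P_2P_1\|\le1-1/(4L^2)$, and each round shrinks $|v|$ by a factor of at most
$$1-\frac1{4L^2}+5\tau=1-\frac1{8L^2}.$$
After $t$ rounds, every row of $R$ has squared norm at most $\sqrt L\,N^{-6}$. This proves the claim.

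**Comparison.** The density of $\mathcal N(\theta x,1-\theta^2)$ relative to $\mathcal N(0,1)$ has second moment
$$(1-\theta^4)^{-1/2}\exp\!\big(\theta^2x^2/(1+\theta^2)\big).$$
Apply this in the singular bases of $R$. If $\|R\|\le N^{-2}$ and $\|G\|_F\le N$, the conditional density of $G^{\rm fin}$ has second moment at most $2$. The set $\{f>e^I\}$ has Gaussian measure at most $e^{-I}$. By Cauchy–Schwarz, the event
$$\mathcal E=\{\|G\|_F\le N\ \text{and}\ f(G^{\rm fin})>e^I\}$$
has free probability at most $e^{-I}+\sqrt{2e^{-I}}\le e^{-I/3}$.

By data processing for relative entropy, the tilted probability of $\mathcal E$ is at most $3(\mathcal D+\ln2)/I$. Under the tilted chain, both $G$ and $G^{\rm fin}$ have law $\nu$. Equation (10) and $t=O(L^3)$ now give Lemma 2.

## Appendix C: Correlation in a hidden subspace

Lemma 3 is a Gaussian, higher-rank analogue of the sampling theorem of Klartag and Regev [13]. Like that theorem and the bound of [23], it rests on hypercontractivity.

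Average $f$ over $G_2,\dots,G_L$, so that it becomes a function $f^U(V)$. Let $f_k^U$ and $h_k$ be the Hermite components of degree $k$ in $V$ and $H$, respectively. Represent $h_k$ by a symmetric tensor $T_k\in(\mathbb R^n\otimes\mathbb R^n)^{\otimes k}$ of norm $\|h_k\|_2$. Put $P=\Theta\Theta^T$, which is a uniformly random projector of rank $d$.

Given $U$, the pair $(H,V)$ is jointly Gaussian with $\mathbb E[H\mid U,V]=\pm\frac12V\Theta^T$. Conditional expectation acts on each Hermite degree by the corresponding tensor power of this correlation [24]. Thus $\mathbb E[h_k\mid U,V]$ has pure degree $k$ in $V$ and norm $2^{-k}\sqrt{R_k}\,\|h_k\|_2$, where
$$R_k=\|(\mathbb 1\otimes P)^{\otimes k}T_k\|^2/\|T_k\|^2\le1 .$$
We omit degrees with $T_k=0$. Degree zero contributes $\mathbb Ef\,\mathbb Eh$, so the error in Lemma 3 is at most
$$\mathbb E_U\sum_{k\ge1}2^{-k}\sqrt{R_k}\,\|f_k^U\|_2\,\|h_k\|_2. \tag{11}$$

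Let $K=\lceil3I\rceil\le d$. Both $\|h\|_2$ and $\mathbb E_U\|f^U\|_2$ are at most $e^{I/2}$. The terms with $k>K$ therefore total at most $2^{-K}e^I\le e^{-I}$.

For the remaining terms we bound the moments of $P$. Let $P'$ be an independent copy of $P$, and let $\theta$ be a fixed unit vector. For every integer $j\ge1$,
$$\|\mathbb EP^{\otimes j}\|^2\le\|\mathbb EP^{\otimes j}\|_F^2=\mathbb E(\mathrm{tr}PP')^j\le d^j\,\mathbb E|P'\theta|^{2j}=d^j\prod_{i=0}^{j-1}\frac{d+2i}{n+2i}.$$
The second inequality is convexity over an orthonormal basis of the range of $P$. The last step is the moment formula for a Beta variable.

For $k\le K$, take $q=\lceil K/k\rceil$, so that $K\le kq\le2d$. Since $n\ge d^6$,
$$\mathbb ER_k^q\le\|\mathbb EP^{\otimes kq}\|\le(5d^2/n)^{kq/2}\le(\sqrt5/d^2)^{kq}.$$
Markov's inequality gives
$$\Pr\big[\sqrt{R_k}>(3/d)^k\big]\le(\sqrt5/9)^{kq}\le e^{-K}.$$
The values of $U$ for which this happens for some $k\le K$ contribute at most $Ke^{-K}e^{3I/2}\le Ce^{-I}$ to Eq. (11).

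For all other $U$, we use Nelson's hypercontractive inequality [24],
$$\sum_kI^{-k}\|g_k\|_2^2\le\|g\|_{1+1/I}^2 .$$
Because $3I/d\le1$, it gives
$$\sum_{k=1}^K(3/d)^k\,\|f_k^U\|_2\,\|h_k\|_2\le\frac{3I}d\,\|f^U\|_{1+1/I}\,\|h\|_{1+1/I}.$$
Finally, $f^{1+1/I}\le ef$ and $h^{1+1/I}\le eh$, so both $\mathbb E_U\|f^U\|_{1+1/I}$ and $\|h\|_{1+1/I}$ are at most $e$. These terms contribute at most $3e^2I/d$, which completes the proof of Lemma 3.
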